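# Doubly Logarithmic Pivot Bounds for the Simplex Method in Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal simplex method for a linear problem over a product of $r$ second-order cones is studied. Suppose that the feasible set is bounded and that each feasible point has at least as many nonzero blocks as there are equations. It is proved that, for every cost vector, Dantzig's rule reduces the objective gap by a factor $\varepsilon$ within $O(r\kappa\log(2\kappa)\log\log(1/\varepsilon))$ pivots, where $\kappa$ depends only on the constraints. The order $r\log\log(1/\varepsilon)$ is attained with $\kappa=2$. If just one optimal extreme point is regular, a smoothed rule satisfies a similar bound for the dual infeasibility, with a much larger constant determined by the constraints and this point. With Newton corrections, this rule needs $O(\log\log(1/\varepsilon))$ pivots whenever the primal and dual solutions are unique and strictly complementary; here the constant depends on all the data.

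**Keywords:** Second-order cone programming · Simplex method · Number of pivots · Regular extreme point

## 1 Introduction

Second-order cone programming (SOCP) extends linear programming (LP) by constraining blocks of variables to Lorentz cones [1]. Its feasible sets usually have infinitely many extreme points, so a simplex method need not terminate. The natural measure of its efficiency is the number of pivots needed for a given accuracy.

A simplex-type scheme for conic problems was given by Pataki [2]. Muramatsu [3] treated problems with a single second-order cone. Hayashi, Okuno and Ito [4] applied the exchange method of semi-infinite programming to general SOCP. Zhadan [5] proposed a primal method and stated its convergence, without a rate, under four assumptions [5, Theorem 2]:

- the solution is unique and is a regular extreme point of facet type;
- all extreme points of facet type are non-degenerate;
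- all iterates are regular;
- the initial level set is bounded.

Two kinds of quantitative results are known for related methods. For LP, Ye [6] and Kitahara and Mizuno [7] bounded the number of non-degenerate pivots independently of the cost vector. Their proofs discard columns one at a time, so they need finitely many columns. On the other hand, multi-step quadratic convergence is classical for the one-point exchange algorithm in smooth Chebyshev approximation [8, Chap. 9]. Charisopoulos and Davis [9] obtained local superlinear convergence of a subgradient method for sharp semismooth problems with known optimal value. The constants in results of this second kind depend on the objective. Recently, van Rees and Wang [10] observed nearly quadratic convergence in experiments with a simplex algorithm supplied with Newton candidates.

In this paper a bound is proved that is both independent of the costs and doubly logarithmic in the accuracy. It applies when the feasible set is bounded and has extreme points of facet type, all of them regular (Theorem 1). It is polynomial in the number of cones and in a ratio $\kappa$ of the type used in [7]. For $\kappa=2$ it is optimal up to a constant factor as $\varepsilon\to0$ (Theorem 2).

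We then weaken the regularity requirement. For the method of [5], with Dantzig's rule and a correction explained in Sect. 3, the first of the four assumptions above suffices, and we find the exact worst-case order of convergence (Theorem 3). A smoothed rule needs only one regular optimal extreme point of any type, without uniqueness or strict complementarity (Theorem 4). It also handles irregular solutions under uniqueness and strict complementarity, after Newton corrections are added (Theorem 5).

Section 2 fixes the notation, and Sect. 3 describes the pivot and two basic estimates. Sections 4, 5 and 6 treat regular feasible sets, regular solutions and irregular solutions, respectively.

## 2 Statement of the Problem and Notation

Let $K^n=\{[x^0;\bar x]\in\mathbb R\times\mathbb R^{n-1}:x^0\ge\|\bar x\|\}$ and $\mathcal K=K^{n_1}\times\dots\times K^{n_r}\subset\mathbb R^n$. Since $K^2$ is isomorphic to $K^1\times K^1$, we assume that $n_i\ne2$. Cones with $n_i\ge3$ are called *curved*, and $r_c$ is their number. Consider the dual pair

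$$\min\ \langle c,x\rangle,\qquad Ax=b,\quad x\in\mathcal K,\tag{1}$$

$$\max\ \langle b,u\rangle,\qquad y(u)=c-A^Tu\in\mathcal K.\tag{2}$$

The matrix $A$ has $m$ linearly independent rows, $1\le m<n$. The feasible set of (1) is denoted by $\mathcal F_P$.

We assume that (1) and (2) have solutions $x^*$ and $u^*$ with a common value $f^*$, and put $y^*=y(u^*)$. By conic duality this holds whenever (1) is solvable and $b\in\operatorname{int}A\mathcal K$.

Let $D_i$ consist of the vectors whose $i$th block is $[1;w]$ with $\|w\|=1$ and whose other blocks vanish. If $n_i=1$, the block is $1$. Elements of $D=\bigcup_iD_i$ are called *generators*. Let $e$ have all blocks equal to $[1;0]$. Every $x\in\mathcal K$ is a nonnegative combination of generators with total weight $\langle e,x\rangle$.

A point $x\in\mathcal F_P$ is extreme if and only if $A$ is injective on the linear hull of the minimal face of $\mathcal K$ containing $x$ [2].

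**Definition 1** (cf. [5]). *An extreme point is regular if this face has dimension $m$. A point is of facet type if each of its nonzero blocks lies on an extreme ray of its cone.*

Define the *violation* of a generator and the *dual infeasibility* by

$$R(d,u)=-\langle y(u),d\rangle,\qquad \varphi(u)=\max_{d\in D}R(d,u)=\max_i\big(\|\bar y_i(u)\|-y_i^0(u)\big).$$

The maximum over $D_i$ is attained at $w=-\bar y_i/\|\bar y_i\|$, or at any $w$ if $\bar y_i=0$. Decomposing $x^*$ into generators gives

$$\langle b,u\rangle-f^*=-\langle y(u),x^*\rangle\le\langle e,x^*\rangle\,\varphi(u).\tag{3}$$

We call $z(d)=\langle y^*,d\rangle\ge0$ the *defect* of $d$. Thus

$$R(d,u)=\langle Ad,u-u^*\rangle-z(d).\tag{4}$$

On $D_k$ the defect lies between $\theta_k=y_k^{*0}-\|\bar y_k^*\|$ and $\Theta_k=y_k^{*0}+\|\bar y_k^*\|$. We also use the norm $\|v\|_A=\max_{d\in D}|\langle Ad,v\rangle|$ and the number

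$$M(\varepsilon)=r+r_c\big(5+\log_2\log_2(1/\varepsilon)\big),\qquad 0<\varepsilon\le1/2.$$

The letter $C$ denotes positive constants that do not depend on the iteration.

## 3 Updating of a Feasible Basis

A *basis* is a set $B$ of $m$ generators with linearly independent images $Ad$. It is *feasible* if $b=\sum_{d\in B}\lambda_dAd$ with weights $\lambda_d\ge0$. Such a basis exists by Carathéodory's theorem. It determines the point $x=\sum\lambda_dd$ and the multiplier $u$ satisfying $R(d,u)=0$ for $d\in B$.

At iteration $l$ we write $B_l,x^l,u^l$, $\varphi_l=\varphi(u^l)$ and

$$\Delta_l=\langle c,x^l\rangle-f^*=\langle b,u^l\rangle-f^*=\sum_{d\in B_l}\lambda_dz(d).\tag{5}$$

If $\varphi_l\le0$, then $x^l$ and $u^l$ are optimal and the method stops. Otherwise a generator $d^l$ with $R_l=R(d^l,u^l)>0$ enters, and the usual ratio test selects the leaving generator. The entering weight $\alpha_l$ is finite, and

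$$\Delta_{l+1}=\Delta_l-\alpha_lR_l.\tag{6}$$

Ties in the ratio test are broken lexicographically. On any finite part of a run, this amounts to replacing $b$ by a nearby vector for which all basic weights are positive. In all upper bounds below the initial feasible basis is arbitrary, and the method may stop earlier at an exact solution.

**Rule D (Dantzig's rule).** *Choose $d^l$ maximizing $R(\cdot,u^l)$ over $D$.*

A pivot costs $O(mn)$ arithmetic operations and square roots. Suppose that $x^l$ is regular and of facet type, and that $d^l\in D_k$ with $x_k^l=0$. Then this is the pivot of [5].

We also admit the case $x_k^l\neq0$. Proposition 6 of [5] asserts that it cannot occur, but this is incorrect. In the problem $\min\{x^1:x^0=1,\ x\in K^3\}$, the regular point $[1;0;1]$ has $u=0$ and $y(u)=[0;1;0]\notin K^3$.

**Proposition 1.** *Let $d$ maximize $R(\cdot,u)$ over $D_k$, let $R(d,u)\ge0$, and put $\eta=\|u-u^*\|_A$. Then $z(d)\le\eta$. If $\Theta_k>0$, then also*

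$$z(d)\le\theta_k+2\eta^2/\Theta_k.$$

*Proof.* The first inequality follows from (4). For a block $h$, put

$$\operatorname{Arw}(h)=\begin{bmatrix}h^0&\bar h^T\\ \bar h&h^0I\end{bmatrix}.$$

Its eigenvalues are $h^0\pm\|\bar h\|$ and $h^0$. For $h=y_k^*-y_k(u)$, its norm $|h^0|+\|\bar h\|$ is at most $\eta$.

The unit vector $g=d_k/\|d_k\|$ is an eigenvector of $\operatorname{Arw}(y_k(u))$ with eigenvalue $-R(d,u)$. The matrix $Y=\operatorname{Arw}(y_k^*)$ is positive semidefinite, so

$$\|Yg\|\le\|(Y+R(d,u)I)g\|=\|\operatorname{Arw}(h)g\|\le\eta.$$

Each eigenvalue $\mu$ of $Y$ equals $\theta_k$ or is at least $\Theta_k/2$. Hence $\mu\le\theta_k+2\mu^2/\Theta_k$, and

$$z(d)=\langle g,Yg\rangle\le\theta_k+2\|Yg\|^2/\Theta_k.\qquad\square$$

The numbers $\theta_k$ and $\Theta_k$ depend on $c$ and can have arbitrary magnitudes. The next statement eliminates them.

**Proposition 2.** *Let $q\ge2$. For $0\le j<J$, let $\tau_j>0$ be the defect of a generator from $D_{k_j}$. Suppose that, for all $j<j'$,*

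$$\varepsilon\tau_j/q\le\tau_{j'}\le\tau_j/q,$$

*and that*

$$\tau_{j'}\le\theta_k+q^4\tau_j^2/(8\Theta_k)\qquad\text{whenever }k_j=k_{j'}=k.$$

*Then $J\le M(\varepsilon)$.*

*Proof.* A one-dimensional cone has one generator, so it occurs at most once.

Fix a curved cone $k$, and let $\sigma_0>\dots>\sigma_a$ be the terms belonging to it. It suffices to show that $a\le5+\log_2\log_2(1/\varepsilon)$, so assume $a\ge6$. Put $s_i=q^4\sigma_i/(4\Theta_k)$. Since $\sigma_0\le\Theta_k$, we have $s_4\le1/4$.

For $i\le a-2$ we have $\theta_k\le\sigma_{i+2}\le\sigma_{i+1}/2$. The last hypothesis therefore gives $\sigma_{i+1}\le s_i\sigma_i$, that is, $s_{i+1}\le s_i^2$. Consequently

$$\varepsilon\le q\,\sigma_a/\sigma_{a-2}\le\sigma_{a-1}/\sigma_{a-2}\le s_{a-2}\le2^{-2^{a-5}}.\qquad\square$$

## 4 Case of a Regular Feasible Set

In this section we assume the following.

**(R)** *The set $\mathcal F_P$ is nonempty and bounded, and each of its points has at least $m$ nonzero blocks.*

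The proof of Theorem 2 in [5] treats extreme points of facet type as regular. For bounded feasible sets this property implies (R).

**Proposition 3.** *Let $\mathcal F_P$ be bounded. If it has extreme points of facet type and all of them are regular, then* (R) *holds.*

*Proof.* Let $G$ be the compact set of feasible points of facet type. Carathéodory reduction turns any point of $G$ into an extreme point that uses a subset of its generators. Hence points of $G$ have at least $m$ nonzero blocks, and those with exactly $m$ are regular extreme points.

Fix $m$ cones, and consider the tuples of generators, one from each, that form feasible bases. This set is open in $\prod D_i$, because the weights are positive. It is closed, because the weights are bounded and the preceding paragraph applies to a limit point. The product $\prod D_i$ is connected. Thus the set is empty or is the whole product.

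Take any $c$ and minimize $\langle c,\cdot\rangle$ over $G$. By solving the LP on the generators of a minimizer, we may choose the minimizer $x$ extreme. Let $u$ be its multiplier, and suppose that $R(d,u)>0$ for some $d\in D_k$.

If $x_k=0$, a pivot on $d$ gives a better point of $G$. If $x_k\ne0$, replacing the generator of cone $k$ by $d$ gives a feasible basis and lowers the objective by $\lambda_dR(d,u)>0$. Both are impossible, so $x$ solves (1).

Finally, given any feasible point, take as objective the sum of $x_i^0$ over its zero blocks. The optimal value is zero and is attained in $G$. Hence at most $r-m$ of its blocks are zero. $\square$

Under (R), every feasible basis uses $m$ different cones and has positive weights. Its point is therefore a regular extreme point of facet type. In particular $b\in\operatorname{int}A\mathcal K$, so the assumptions of Sect. 2 hold for every $c$.

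Let $\delta$ be the infimum of the weights in all feasible bases. It is positive, since the $m$th largest of the numbers $x_i^0$ has a positive minimum on $\mathcal F_P$. Put

$$\gamma=\max_{x\in\mathcal F_P}\langle e,x\rangle,\qquad\kappa=\gamma/\delta.$$

**Theorem 1.** *Let* (R) *hold. For every $c$ and every $0<\varepsilon\le1/2$, Rule D reaches $\Delta_l\le\varepsilon\Delta_0$ within*

$$\big\lceil\kappa\ln(2\kappa^2)\big\rceil\,\Big(r+r_c\big(5+\log_2\log_2(1/\varepsilon)\big)\Big)$$

*pivots. All iterates are regular extreme points.*

*Proof.* We begin as in [6, 7]. Since $\alpha_l\ge\delta$, relations (3) and (6) give

$$\Delta_{l+1}\le(1-1/\kappa)\Delta_l.\tag{7}$$

Next we show that $v=u^l-u^*$ satisfies

$$\|v\|_A\le\kappa\Delta_l/\delta.\tag{8}$$

For $g\in B_l$, relations (4) and (5) give $\langle Ag,v\rangle=z(g)\in[0,\Delta_l/\delta]$. For $d\notin B_l$, perform a pivot on $d$, whatever the sign of its violation. The step $\alpha$ is finite because $\mathcal F_P$ is bounded, and $\alpha\ge\delta$. Let $\lambda_g$ and $\lambda'_g$ be the weights before and after this pivot. Then $\alpha Ad=\sum_{g\in B_l}(\lambda_g-\lambda_g')Ag$, whence

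$$\alpha\langle Ad,v\rangle=\Delta_l-\sum_{g\in B_l}\lambda'_gz(g)\in[(1-\kappa)\Delta_l,\ \Delta_l].$$

This proves (8).

Put $T=\lceil\kappa\ln(2\kappa^2)\rceil$ and $q=2\kappa$. Let $0\le j<J$ be the indices with $\Delta_{jT}>\varepsilon\Delta_0$. Choose a generator $g_j\in B_{jT}$ of largest defect $\tau_j$. By (5),

$$\Delta_{jT}/\gamma\le\tau_j\le\Delta_{jT}/\delta.$$

Together with (7), this gives $\varepsilon\tau_j/\kappa\le\tau_{j'}\le\tau_j/q$ for $j<j'<J$.

Suppose that $g_j$ and $g_{j'}$ belong to the same cone $k$. They differ, and $B_{jT}$ contains only one generator of this cone. Hence $g_{j'}$ entered at some iteration $s\ge jT$. By (8),

$$\|u^s-u^*\|_A\le\kappa\Delta_{jT}/\delta\le\kappa^2\tau_j.$$

Proposition 1 now gives

$$\tau_{j'}\le\theta_k+2\kappa^4\tau_j^2/\Theta_k=\theta_k+q^4\tau_j^2/(8\Theta_k).$$

By Proposition 2, $J\le M(\varepsilon)$. $\square$

For $r_c=0$ the bound does not depend on $\varepsilon$. It then recovers, up to a constant factor, the bound of [7] for bounded non-degenerate LP.

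*Example 1.* Consider a Markov decision process with $m$ states and discount factor $\beta<1$. It has $r$ action sets, at least one for each state. The $i$th set is the ball $\|w\|\le1$, available at state $s(i)$. Its transition distribution is $p_i+P_iw$ and its cost is affine in $w$. The occupation measures satisfy

$$\sum_{i:\,s(i)=s}x_i^0-\beta\sum_i\big(x_i^0p_i+P_i\bar x_i\big)_s=1,\qquad1\le s\le m.$$

Summing the equations gives $\gamma=m/(1-\beta)$. Each state carries weight at least one, so (R) holds and $\delta\ge1$. Theorem 1 applies with $\kappa\le m/(1-\beta)$. It extends Ye's bound [6] from finite to ellipsoidal action sets at the price of a factor $O(\log\log(1/\varepsilon))$.

The product $r\log\log(1/\varepsilon)$ cannot be avoided, even with one equation.

**Theorem 2.** *For every $r$ there are constraints satisfying* (R) *with $m=1$, $\kappa=2$ and $r$ cones $K^3$ that have the following property. For every $k\ge1$ there are a cost vector and a run of Rule D with*

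$$\Delta_{rk}>\varepsilon_k\Delta_0,\qquad\varepsilon_k=(10r)^{-r2^{k+1}}.$$

*Thus $(1-o(1))\,r\log_2\log_2(1/\varepsilon_k)$ pivots can be necessary as $k\to\infty$.*

*Proof.* Take the equation $\sum_i(a_ix_i^0+x_i^1)=1$ with $a_i=6r-3i$. Then $\kappa=(a_1+1)/(a_r-1)=2$.

Let $c_i=[a_it_i+s_i;\,t_i;\,s_i]$ with $s_i>0$. The largest violation in cone $i$ is

$$h_i(u)=s_i\big(a_i\xi+\sqrt{1+\xi^2}-1\big),\qquad\xi=(u-t_i)/s_i.$$

A pivot in cone $i$ is a Newton step for $h_i(u)=0$. With $S=\sqrt{1+\xi^2}$ and $0<\xi\le1$, it replaces $\xi$ by

$$\xi^+=\frac{\xi^2}{(S+1)(a_iS+\xi)}\in\Big[\frac{\xi^2}{30r},\ \xi\Big).\tag{9}$$

Put $t_1=0$, $s_1=1$, and start from the generator $[1;0;1]$ of cone 1. It has $\xi=\xi_0:=2/a_1\in[1/(3r),1]$. Let $U_i$ be the multiplier after $k$ pivots in cone $i$. Choose $s_{i+1}$ and $t_{i+1}$ so that

$$(U_i-t_{i+1})/s_{i+1}=\xi_0,\qquad h_{i+1}(U_i)=h_i(U_i).$$

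The slope of $h_i$ lies in $(a_i-1,a_i+1)$, so $h_i-h_{i+1}$ is strictly increasing and changes sign at $U_i$. Rule D, with ties resolved in favour of the larger index, therefore makes $k$ pivots in each cone in turn.

Put $\zeta=\xi/(30r)$. In each cone, $\zeta$ starts in $[(10r)^{-2},1/30]$, and $\zeta^+\ge\zeta^2$ by (9). Also $a_i\xi\le h_i/s_i\le2a_i\xi$. Hence the $k$ pivots in a cone multiply $\varphi$ by at least $15(10r)^{-2^{k+1}}$.

All slopes of $\varphi$ lie in $[3r-1,6r-2]$, and $\Delta_l=u^l-u^*$ with $\varphi(u^*)=0$. Therefore $\Delta_{rk}/\Delta_0\ge\varphi_{rk}/(2\varphi_0)>\varepsilon_k$. $\square$

## 5 Case of a Regular Solution

We now drop (R). A basis may contain several generators of one cone, its point need not be extreme, and steps may be arbitrarily short. The following statement replaces (7) and holds for any choice of entering generators. Recursion on columns that stay in the basis goes back at least to Carasso and Laurent [11]. A related triangular estimate appears in [9].

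**Proposition 4.** *Let $\Gamma\ge1$, and let $W$ be a finite set of consecutive pivots with*

$$|R(d^s,u^t)|\le\Gamma R_t\qquad\text{for all }s,t\in W.$$

*Then $|W|<(16\Gamma)^{(m+1)^2}$.*

*Proof.* By the lexicographic rule we may assume that all basic weights are positive. The values $f_t=\langle b,u^t\rangle$ then decrease strictly. Regard a generator that re-enters as a different object. Call it *new* if it entered during $W$, and *old* otherwise.

Lift each generator $d$ to $[Ad;\langle c,d\rangle]$. Since $R_t\ne0$, the lifts of $B_t\cup\{d^t\}$ form a basis $G_t$ of $\mathbb R^{m+1}$. For $f\in[f_{t+1},f_t]$, write

$$P(f):=[b;f]=\sum_{g\in G_t}\lambda_g(f)\,g.$$

Extended by zero, the functions $\lambda_g$ are continuous, nonnegative and piecewise affine. At least $m$ of them are positive at each $f$.

*Step 1: conditioning.* Define linear functionals and a seminorm by

$$F_s[p;\pi]=(\langle p,u^s\rangle-\pi)/R_s,\qquad|\xi|=\max_{s\in W}|F_s\xi|.$$

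Every new $g$ has $|g|\le\Gamma$.

Let $\xi=\sum_{g\in G_t}a_gg$. Let $g_1,\dots,g_k$ be the new elements of $G_t$, with entry times $s_1<\dots<s_k$. The functional $F_{s_i}$ equals $1$ on $g_i$. It vanishes on $g_1,\dots,g_{i-1}$ and on the old elements of $G_t$, since these were basic at time $s_i$. Thus

$$|a_{g_i}|\le|\xi|+\Gamma\sum_{j>i}|a_{g_j}|.$$

Back substitution gives $\Gamma\sum_i|a_{g_i}|\le H|\xi|$, where $H=(1+\Gamma)^{m+1}$.

Let $S\subset G_t$ contain all old elements of $G_t$, and let $|\xi|_S$ be the distance from $\xi$ to $\operatorname{lin}S$ in this seminorm. Subtracting a vector of $\operatorname{lin}S$ does not change $a_g$ for $g\notin S$. Hence

$$|\xi|_S\le\Gamma\sum_{g\in G_t\setminus S}|a_g|\le H|\xi|_S.\tag{10}$$

*Step 2: recursion.* Consider intervals $W'\subset W$ such that all $G_t$, $t\in W'$, share a set $S$ of $m+1-k$ elements containing their old elements. Let $N_k$ be the greatest length of such an interval. Since $G_{t-1}\cap G_t$ is the lift of $B_t$, and $B_t\ne B_{t+1}$, we have $N_1\le2$.

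Let $k\ge2$, and let $I$ be the range of $f$ during $W'$. Let $f^\circ$ minimize $|P(f)|_S$ on $I$, with minimum $h$. Then $h>0$ by (10), because $|S|<m$. Put

$$a=|[0;1]|_S,\qquad E(f)=h+a|f-f^\circ|,\qquad\bar P=P/E.$$

From $|P(f)|_S\ge\max\{h,\ a|f-f^\circ|-h\}$ we get $|\bar P|_S\ge1/3$. Moreover, $\bar P'=(h[0;1]\mp aP(f^\circ))/E^2$, so

$$\int_I|\bar P'|_S\,df\le\int_I\frac{2ah}{E^2}\,df\le4.$$

For $g\notin S$ put $\mu_g=\Gamma\lambda_g/E$. Applying (10) to $\bar P$ and to $\bar P'$ gives $\max_g\mu_g\ge1/(3k)$ everywhere and $|\mu_g'|\le H|\bar P'|_S$ almost everywhere.

Choose an integer $L$ with $12kH<L\le13kH$. Split $I$ into $L$ closed intervals, each carrying at most $4/L$ of the integral. On each interval every $\mu_g$ varies by less than $1/(3k)$, so some $g\notin S$ keeps a positive weight throughout. This $g$ can be added to $S$ for all pivots of $W'$ meeting that interval. Therefore $N_k\le13kHN_{k-1}$.

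The set of old elements of $G_t$ only shrinks, so $W$ splits into at most $m+1$ intervals on which it is constant. Using $13(m+1)\le8^{m+1}$, we obtain

$$|W|\le2(m+1)\big(13(m+1)H\big)^m<\big(13(m+1)H\big)^{m+1}\le(16\Gamma)^{(m+1)^2}.\qquad\square$$

**Proposition 5.** *Let $x^*$ be a regular extreme point. There is $\chi\ge1$, depending only on $A$ and $x^*$, such that*

$$\|u-u^*\|_A\le\chi\varphi(u)\qquad\text{whenever }\langle b,u\rangle\ge f^*.\tag{11}$$

*Proof.* Let $\Phi$ be the minimal face containing $x^*$. The point $x^*$ lies in its relative interior, and $A$ maps $\operatorname{lin}\Phi$ onto $\mathbb R^m$. Hence there are $t,L>0$ such that, for each $d\in D$ and either sign, some $x\in\Phi$ satisfies $Ax=b\pm tAd$ and $\langle e,x\rangle\le L$.

We have $\langle y^*,x\rangle=0$, and $\varphi(u)\ge0$ by (3). Thus

$$\pm t\langle Ad,u-u^*\rangle\le\langle Ax,u-u^*\rangle=-\langle y(u),x\rangle\le L\varphi(u).$$

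Take $\chi=\max\{1,L/t\}$. $\square$

The next theorem keeps only the first of the four assumptions of [5, Theorem 2].

**Theorem 3.** *Let the solution $x^*$ of* (1) *be unique, regular and of facet type. Let $p\le m$ be the number of curved cones with $x_k^*\ne0$ and $y_k^*\ne0$. Then Rule D either stops at $x^*$ or generates $x^l\to x^*$. In the second case $p\ge1$, and for all large $l$ the point $x^l$ is a regular extreme point of facet type and*

$$\Delta_{l+p}\le C\Delta_l^2.$$

*In particular, $\Delta_l\le\varepsilon$ within $p\log_2\log_2(1/\varepsilon)+O(1)$ pivots, where the last term depends on the data and the run.*

*Proof.* Let the run be infinite. If $\Delta_l$ did not tend to zero, then $\varphi_l$ would be bounded away from zero by (3). By (4) and (11), for some fixed $\Gamma$ and all $s,t$ we would have

$$|R(d^s,u^t)|\le\chi\varphi_t+\max_Dz\le\Gamma\varphi_t.$$

This contradicts Proposition 4. Hence $\Delta_l\to0$. Uniqueness implies that the level sets of (1) are bounded, so $x^l\to x^*$.

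The point $x^*$ has $m$ nonzero blocks. For large $l$, the basis therefore has exactly one generator in each of these cones. These generators converge, and their weights are bounded away from zero. Thus $x^l$ is regular and of facet type, and $\varphi_l\le C\Delta_l$ by (6).

Pivot $l$ then replaces a generator $g^l$ by $d^l$ from the same cone $k$, and $d^l-g^l\to0$. By (4) and (11),

$$\varphi_l=\langle A(d^l-g^l),u^l-u^*\rangle+z(g^l)-z(d^l)\le o(\varphi_l)+z(g^l).$$

So $z(g^l)\ge\varphi_l/2>0$ for large $l$, and $\Delta_l\le Cz(g^l)$ by (3). Since $z(g^l)>0$ and $d^l\ne g^l$, cone $k$ is one of the $p$ cones in the statement. It has $\theta_k=0$, so Proposition 1 and (11) give $z(d^l)\le C\Delta_l^2$.

Among the pivots $l,\dots,l+p$, some cone occurs twice. Let $s<t$ be successive occurrences. Then $g^t=d^s$, and

$$\Delta_{l+p}\le\Delta_t\le Cz(d^s)\le C'\Delta_l^2.\qquad\square$$

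The coefficient $p$ is exact. Take $p$ independent copies of the problem of Theorem 2 with $r=1$. By (9), each copy needs $\log_2\log_2(1/\varepsilon)-O(1)$ pivots. For $p\ge2$, this example also shows that the entering cone cannot be an arbitrary violated one: pivoting forever in the first copy does not solve the problem.

To admit interior blocks and non-unique solutions, we choose the entering generator at a point closer to $u^*$. This device comes from the supporting hyperplane method [12] and from dual price smoothing [13]. The rule keeps a *centre* $\hat u$ and its *level* $\rho=\varphi(\hat u)$.

**Rule S (smoothed rule).**

1. *If $l=0$ or $\varphi_l\le\rho/2$, reset $\hat u$ to any point with $\langle b,\hat u\rangle\ge f^*$ and $0<\varphi(\hat u)\le\varphi_l$. The choice $\hat u=u^l$ is always admissible.*
2. *Take the largest $\omega_l\in(0,1]$ for which $\tilde u^l=\hat u+\omega_l(u^l-\hat u)$ satisfies $\varphi(\tilde u^l)\le2\rho$.*
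3. *Choose $d^l$ maximizing $R(\cdot,\tilde u^l)$ over $D$.*

Finding $\omega_l$ requires at most $r$ quadratic equations. Let $\rho_l$ be the level used at pivot $l$. It is nonincreasing, and $\rho_l\le2\varphi_l$. We have

$$u^l=\omega_l^{-1}\tilde u^l-(\omega_l^{-1}-1)\hat u.\tag{12}$$

If $\omega_l<1$, then $R(d^l,\tilde u^l)=2\rho_l$, while $R(d^l,\hat u)\le\rho_l$. Since $R$ is affine in $u$,

$$R_l\ge\rho_l/\omega_l\quad\text{if }\omega_l<1,\qquad R_l=\varphi_l\ge\rho_l/2\quad\text{if }\omega_l=1.\tag{13}$$

In particular $R_l>0$, so Rule S performs ordinary simplex pivots.

**Theorem 4.** *Let some solution $x^*$ of* (1) *be a regular extreme point. With $\chi$ from Proposition 5, put $N=\lceil(21\chi)^{2(m+1)^2}\rceil$. Within $N(M(\varepsilon)+1)$ pivots, Rule S reaches an iteration with*

$$\varphi_l\le\varepsilon\varphi_0,\qquad\Delta_l\le\varepsilon\langle e,x^*\rangle\varphi_0.$$

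*The bound is the same for all cost vectors for which $x^*$ is optimal.*

*Proof.* The points $u^t$, $\tilde u^t$ and all centres satisfy $\langle b,u\rangle\ge f^*$. From (11), (12) and (13) we obtain

$$\|u^t-u^*\|_A\le3\chi R_t.$$

Put $\eta_j=4\chi\min_{t\le jN}\varphi_t$, and consider the indices $j$ with $\eta_{j+1}>\varepsilon\eta_0$. Let $W_j=\{jN,\dots,(j+1)N-1\}$. Let $\tau_j$ be the largest defect of a generator entering during $W_j$, and let $k_j$ be its cone.

Some $t\in W_j$ satisfies $\|u^t-u^*\|_A<\tau_j/(8\chi)$. Otherwise (4) would give

$$|R(d^s,u^t)|\le(1+8\chi)\|u^t-u^*\|_A\le27\chi^2R_t,\qquad s,t\in W_j,$$

and Proposition 4 would give $N<(432\chi^2)^{(m+1)^2}\le N$. Since $\varphi_t\le\|u^t-u^*\|_A$, it follows that $\eta_{j+1}\le\tau_j/2$.

For $t\in W_j$ we have $\|\tilde u^t-u^*\|_A\le2\chi\rho_t\le\eta_j$. Proposition 1 yields

$$\tau_j\le\eta_j,\qquad\tau_j\le\theta_{k_j}+2\eta_j^2/\Theta_{k_j}.$$

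For $j<j'$ we thus have $\tau_{j'}\le\eta_{j'}\le\tau_j/2$ and $\tau_{j'}>\varepsilon\eta_0\ge\varepsilon\tau_j$. All hypotheses of Proposition 2 hold with $q=2$, so there are at most $M(\varepsilon)$ such indices. The estimate for $\Delta_l$ follows from (3). $\square$

## 6 Case of an Irregular Solution

At an irregular solution, Rule D can be merely linearly convergent.

*Example 2.* Minimize $-x^2$ subject to $x^0=1$, $x^1=1/2$, $x\in K^3$. Put $d(t)=[1;\cos t;\sin t]$, so that $x^*=d(\pi/3)$. At a basis $\{d(t-h),d(t+h)\}$ the generator $d(t)$ enters, and the gap is $(\cos(t-\pi/3)-\cos h)/\sin t$. Starting from $\{d(0),d(\pi)\}$, we always have $|t-\pi/3|=h/3$, and $h$ is halved at each pivot. Hence $\Delta_l$ has exact order $4^{-l}$.

The freedom in the choice of the centre removes this obstacle. Let $b\ne0$, and apply $\operatorname{Arw}$ blockwise.

**Newton centre.** *At a reset, put $\nu=\varphi_l^2$. Starting from $(x^l,u^l)$, make three Newton steps for*

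$$Ax=b,\qquad\operatorname{Arw}(x)\,y(u)=\nu e.\tag{14}$$

*Let $(x',u')$ be the result. Add a multiple of $b$ to $u'$ to obtain $u''$ with $\langle b,u''\rangle=\langle c,x'\rangle$. Take $\hat u=u''$ if the steps are defined, $x'\in\mathcal K$ and $0<\varphi(u'')\le\varphi_l$. Otherwise take $\hat u=u^l$.*

Newton steps preserve $Ax=b$, so this centre is admissible and Theorem 4 still applies. The iterates $x^l$ change only by pivots. The local analysis of (14) is standard in interior point theory [1], and the assumptions of the next theorem are generic [14].

**Theorem 5.** *Let the solutions of* (1) *and* (2) *be unique, and let $x^*+y^*\in\operatorname{int}\mathcal K$. Then Rule S with Newton centres reaches $\Delta_l\le\varepsilon$ and $\varphi_l\le\varepsilon$ after $O(\log\log(1/\varepsilon))$ pivots and Newton steps. The constant depends on the data and the initial basis.*

*Proof.* The assumptions and $1\le m<n$ imply $b\ne0$ and $y^*\ne0$. Let $X$ and $Y$ be the linear hulls of the minimal faces containing $x^*$ and $y^*$. Let $\Pi$ be the orthogonal projector onto $X$. Uniqueness gives

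$$X\cap\ker A=\{0\},\qquad A^Th\in Y\ \Rightarrow\ h=0.\tag{15}$$

In each block, either one of $x_i^*,y_i^*$ is interior and the other is zero, or they are positive multiples of $[1;w_i]$ and $[1;-w_i]$ with $\|w_i\|=1$. In the last case the generator $[1;w]$ has defect $y_i^{*0}\|w-w_i\|^2/2$. Checking the blocks separately and summing over generators, we obtain for $x,y\in\mathcal K$

$$\operatorname{dist}(x,X)^2\le C\|x\|\langle y^*,x\rangle,\quad\operatorname{dist}(y,Y)^2\le C\|y\|\langle x^*,y\rangle,\quad\|\Pi y\|\le C\langle x^*,y\rangle.\tag{16}$$

*Step 1: the number of pivots between resets is bounded.* Put

$$Q(\rho)=\{u:\langle b,u\rangle\ge f^*,\ \varphi(u)\le\rho\}.$$

Since $Q(0)=\{u^*\}$, the convex set $Q(2\varphi_0)$ is bounded. Let $u\in Q(\rho)$ with $\rho\le2\varphi_0$. Then $y=y(u)+\rho e$ lies in $\mathcal K$ and satisfies $\langle x^*,y\rangle\le C\rho$. By (15), (16) and $\Pi y^*=0$,

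$$\|u-u^*\|\le C\sqrt\rho,\qquad\|\Pi A^T(u-u^*)\|\le C\rho.\tag{17}$$

Consider the pivots made with one centre of level $\rho$. By Proposition 1 and (17), each entering generator $d$ has $z(d)\le C\rho$. Here, if $\theta_k>0$, we use $\theta_k\le z(d)\le\eta$, which gives $z(d)\le\eta^2/\theta_k$. By (16), $\|d-\Pi d\|\le C\sqrt\rho$.

Splitting $d=\Pi d+(d-\Pi d)$ in (4) and using (17), we get $|R(d,u)|\le C\rho$ on $Q(2\rho)$. By (12) and (13), any two of these pivots $s,t$ satisfy

$$|R(d^s,u^t)|\le2C\rho/\omega_t\le4CR_t.$$

Proposition 4 bounds their number independently of $\rho$. The value $\varphi_l$ is at least halved from one reset to the next, so it tends to zero along the resets.

*Step 2: the Newton centre is eventually accepted.* At a reset, (3) and (15)–(17) show that $(x^l,u^l)$ is within $C\sqrt{\varphi_l}=C\nu^{1/4}$ of $(x^*,u^*)$.

The Jacobian of (14) at $(x^*,u^*)$ is nonsingular. Indeed, let $A\xi=0$ and $\operatorname{Arw}(y^*)\xi=\operatorname{Arw}(x^*)\zeta$, where $\zeta=A^Th$. The two matrices commute, are positive semidefinite and have a positive definite sum. In a common orthonormal eigenbasis, all products $\xi_j\zeta_j$ are therefore nonnegative. Their sum is $\langle\xi,A^Th\rangle=0$, so both sides of the equation vanish. Thus $\xi\in\ker\operatorname{Arw}(y^*)=X$ and $\zeta\in\ker\operatorname{Arw}(x^*)=Y$. By (15), $\xi=0$ and $h=0$.

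For small $\nu$, system (14) consequently has a solution $(x(\nu),u(\nu))$ within $O(\nu)$ of $(x^*,u^*)$. Three Newton steps come within $O(\nu^2)$ of it.

Let $\lambda$ be the least eigenvalue of $\operatorname{Arw}(x_i(\nu))$, and let $d\in D_i$ have a corresponding eigenvector as its $i$th block. Then (14) gives $\lambda\langle y(u(\nu)),d\rangle=\nu$. If $y_i^*\ne0$, the second factor stays between two positive constants. If $y_i^*=0$, then $\lambda$ is bounded away from zero. In both cases $\lambda\ge\nu/C$, so $x'\in\operatorname{int}\mathcal K$ for small $\nu$.

Since $y^*\ne0$, it follows that $\langle c,x'\rangle>f^*$, and (3) gives $\varphi(u'')>0$. Moreover, $u''=u^*+O(\nu)$, so $\varphi(u'')\le C\varphi_l^2\le\varphi_l$. The centre is accepted, and the next reset $l'$ has $\varphi_{l'}\le C\varphi_l^2$. Step 1 and (3) complete the proof. $\square$

## 7 Conclusion

For regular feasible sets, the number of pivots of Dantzig's rule has been bounded independently of the costs. For $\kappa=2$ and small $\varepsilon$, its worst-case order is exactly $r\log\log(1/\varepsilon)$. With smoothed pricing, the doubly logarithmic dependence on $\varepsilon$ persists at every regular solution. With Newton centres, it also holds at unique, strictly complementary solutions.

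Outside condition (R) our constants are not polynomial, and the iterates need not all be extreme points. Problems that have no regular solution and also fail uniqueness or strict complementarity are not covered.

## References

1. Alizadeh, F., Goldfarb, D.: Second-order cone programming. Math. Program. **95**, 3–51 (2003)
2. Pataki, G.: Cone-LP's and semidefinite programs: geometry and a simplex-type method. In: IPCO 1996. LNCS, vol. 1084, pp. 162–174. Springer (1996)
3. Muramatsu, M.: A pivoting procedure for a class of second-order cone programming. Optim. Methods Softw. **21**, 295–314 (2006)
4. Hayashi, S., Okuno, T., Ito, Y.: Simplex-type algorithm for second-order cone programmes via semi-infinite programming reformulation. Optim. Methods Softw. **31**, 1272–1297 (2016)
5. Zhadan, V.: A variant of the simplex method for second-order cone programming. In: MOTOR 2019. LNCS, vol. 11548. Springer (2019)
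6. Ye, Y.: The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Math. Oper. Res. **36**, 593–603 (2011)
7. Kitahara, T., Mizuno, S.: A bound for the number of different basic solutions generated by the simplex method. Math. Program. **137**, 579–586 (2013)
8. Powell, M.J.D.: Approximation Theory and Methods. Cambridge University Press (1981)
9. Charisopoulos, V., Davis, D.: A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611 (2022)
10. van Rees, B.C., Wang, D.: An algorithm for polynomial linear programs. arXiv:2612.17534 (2026)
11. Carasso, C., Laurent, P.J.: Un algorithme de minimisation en chaîne en optimisation convexe. SIAM J. Control Optim. **16**, 209–235 (1978)
12. Veinott, A.F.: The supporting hyperplane method for unimodal programming. Oper. Res. **15**, 147–152 (1967)
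13. Pessoa, A., Sadykov, R., Uchoa, E., Vanderbeck, F.: In-out separation and column generation stabilization by dual price smoothing. In: SEA 2013. LNCS, vol. 7933. Springer (2013)
14. Dür, M., Jargalsaikhan, B., Still, G.: Genericity results in linear conic programming: a tour d'horizon. Math. Oper. Res. **42**, 77–94 (2017)
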